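\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{remarks}[Theorem]{Remarks}
\newtheorem{example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[Exact tails for series of strongly integrable variables]
{Exact tails and sharp maximal inequalities for series of strongly integrable random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Maximal inequalities; Orlicz norms; subgaussian random variables; capacity; integral test; random series}

\begin{abstract}
We study random series whose block sums have $\exp(x^2)-1$ Orlicz norm at most $(u_{n+1}+\dots+u_m)^\alpha$, where $\sum u_k<\infty$ and $0<\alpha<1$. For every such sequence of weights we find an asymptotic equivalent of the largest possible tail of the maximal function. We also bound the Orlicz norm of this function by $K\alpha^{-1/2}(\sum u_k)^\alpha$ with the best absolute constant $K<3.17$, and we give an integral test for the almost sure rates of convergence shared by all these series. Parallel results are proved for subgaussian series.
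\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal X=\{X_k,\ k\ge1\}$ be real random variables with partial sums $S_n$ ($S_0=0$), and let $\tilde u=\{u_k,\ k\ge1\}$ be nonnegative weights with sum $0<\uu<\infty$. Put $\varphi(x)=e^{x^2}-1$. We ask how large the maximal functions
$$
S^*=\sup_{0\le i<j}|S_j-S_i|\qquad\text{and}\qquad M^*=\sup_{n\ge1}|S_n|
$$
can be, and how slowly $S_n$ can converge, if all we know is that for some $\alpha>0$
\begin{equation}\label{inc}
\|S_m-S_n\|_\varphi\le\Bigl(\sum_{k=n+1}^m u_k\Bigr)^\alpha,\qquad 0\le n<m.
\end{equation}

Series of subgaussian variables were treated by Chow \cite{chow} in the independent case and by Azuma \cite{az} in the martingale case. Without any dependence assumption, M\'oricz \cite{mor} showed that Gaussian tail bounds for the block sums pass to their maximum, with an arbitrarily small loss in the exponent. Extensions are due to M\'oricz, Serfling and Stout \cite{mss} and to Kevei and Mason \cite{km}, who deduced a bounded law of the iterated logarithm. Entropy methods reduce the loss to a polynomial factor, see Buldygin and Kozachenko \cite{bk}. General index sets are covered, up to multiplicative constants, by the work of Talagrand \cite{tal}, Bednorz \cite{bed} and Dirksen \cite{dir}. Boukhari and Malti \cite[Theorem 2.3]{bm} proved that under \eqref{inc} the series converges in $L^\varphi$ and almost surely, and that its two-sided maximal function has norm at most $8C(\alpha)\uu^\alpha$, with an explicit constant $8C(\alpha)>14\alpha^{-1/2}$. Exact tail asymptotics are classical for Gaussian processes (Pickands \cite{pic}, Piterbarg \cite{pit}). To our knowledge, none have been obtained under an increment condition alone.

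Here we bring the theorem of Boukhari and Malti to a sharp form, with no additional hypothesis. The case $\alpha\ge1$ of their maximal inequality reduces to the triangle inequality, so let $0<\alpha<1$. In section 2 we prove that $\|S^*\|_\varphi\le K\alpha^{-1/2}\uu^\alpha$ and identify the best absolute constant $K$.

Section 3 introduces a weighted capacity $W$ for compact subsets of $[0,1]$. Our main result, Theorem \ref{main} in section 4, states that for each sequence of weights the largest possible value of $P(S^*\ge x\uu^\alpha)$ is equivalent, as $x\to\infty$, to $e^{-x^2}$ times a product of two such capacities. The equivalence is uniform in the weights. Maximizing over them as well, we get
$$
\sup P(S^*\ge x\uu^\alpha)\sim\Bigl(\frac{(2x^2)^{1/\alpha-1}}{2\Gamma(1/\alpha)}\Bigr)^2e^{-x^2}.
$$
This determines the exponent, the polynomial factor and the leading constant.

In section 5 almost sure convergence is refined to an integral test for its rate, which is necessary and sufficient when all weights are allowed. The last section carries the results over to subgaussian series and applies them to negatively dependent summands.

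\section{The maximal inequality for $L^\varphi$-valued series}

Recall that $\|Y\|_\varphi\le c$ if and only if $\E e^{Y^2/c^2}\le2$, and that $L^\varphi$ is a Banach space. If $Y_1,\dots,Y_N$ have norm at most one, then
\begin{equation}\label{basic}
P(|Y_i|\ge y)\le2e^{-y^2}\quad(y\ge0),\qquad
\bigl\|\max_{i\le N}|Y_i|\bigr\|_\varphi\le\sqrt{\log_2(N+1)}.
\end{equation}
The second bound follows from $\E\exp(\max Y_i^2)\le N+1$ and Jensen's inequality.

We write $\mathcal C(\tilde u,\alpha)$ for the class of sequences satisfying \eqref{inc}, on arbitrary probability spaces. Zero weights are allowed, so finite sums are included. Set
$$
t_n=(u_1+\dots+u_n)/\uu,\qquad T=\{t_n,\ n\ge0\}\cup\{1\},\qquad T'=1-T.
$$
The sets $T$ and $T'$ are compact and contain $0$. Under \eqref{inc}, $S_n$ is a Cauchy sequence in $L^\varphi$; call its limit $S_\infty$. The process defined by $Z_{t_n}=\uu^{-\alpha}S_n$ and $Z_1=\uu^{-\alpha}S_\infty$ satisfies
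\begin{equation}\label{incZ}
\|Z_t-Z_s\|_\varphi\le|t-s|^\alpha,\qquad s,t\in T.
\end{equation}
Conversely, any process satisfying \eqref{incZ} gives an element $X_k=\uu^\alpha(Z_{t_k}-Z_{t_{k-1}})$ of $\mathcal C(\tilde u,\alpha)$. We put $\osc_EZ=\sup_{s,t\in E}|Z_t-Z_s|$. The letter $\sigma$ always denotes a symmetric random sign, independent of everything else.

\begin{Definition}
Let $\mathcal A$ be the set of sequences $0\le a_1\le a_2\le\cdots$ tending to infinity. We set
$$
J(a)=\sqrt{2a_1}+2\sum_{k\ge1}e^{-a_k}\sqrt{a_{k+1}},\qquad
\kappa=\inf_{a\in\mathcal A}J(a),\qquad K=\frac{\kappa}{\sqrt{\ln2}}.
$$
\end{Definition}

The choice $a_k=2.5k-0.3$ gives $\kappa<2.633$ and $K<3.17$.

\begin{Theorem}\label{norm}
Let $0<\alpha\le1$ and $\mathcal X\in\mathcal C(\tilde u,\alpha)$. Then $S_n\to S_\infty$ almost surely and
\begin{equation}\label{max}
\|S^*\|_\varphi\le K\alpha^{-1/2}\uu^\alpha.
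\end{equation}
Moreover, if $K(\alpha)$ is the supremum of $\uu^{-\alpha}\|S^*\|_\varphi$ over all $\tilde u$ and all $\mathcal X\in\mathcal C(\tilde u,\alpha)$, then $\sqrt\alpha\,K(\alpha)\to K$ as $\alpha\to0$. Thus $K$ is the best absolute constant in \eqref{max}.
\end{Theorem}

\begin{proof}
\emph{Step 1: in the definition of $\kappa$ we may require $a_1\ge c:=\ln3$.}
The function $(1-e^{-z})/\sqrt z$ increases on $(0,c]$, since its derivative has the sign of $1+2z-e^z$. So if $a_1<c$ and $\theta=\sqrt{a_1/c}$, then $e^{-a_1}\ge1-\theta+\theta e^{-c}$, and
\begin{align*}
\sqrt{2a_1}+2e^{-a_1}\sqrt{a_2}
&\ge(1-\theta)\,2\sqrt{a_2}+\theta\bigl(\sqrt{2c}+2e^{-c}\sqrt{a_2}\bigr)\\
&\ge\min\bigl\{\sqrt{2a_2},\ \sqrt{2c}+2e^{-c}\sqrt{a_2}\bigr\}.
\end{align*}
If the first term is the minimum, delete $a_1$. Otherwise $a_2>c$, and we replace $a_1$ by $c$. Neither operation increases $J$, and finitely many of them lead to $a_1\ge c$.

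\emph{Step 2: the upper bound.}
By monotone convergence it suffices to treat finite sums, so let $T$ be finite. Extend $Z$ to $[0,1]$ by linear interpolation. Then \eqref{incZ} holds on $[0,1]$. Within one interpolation interval this follows from $\alpha\le1$. When $s\le t$ range over two different intervals, the function $\|Z_t-Z_s\|_\varphi-(t-s)^\alpha$ is convex on a rectangle and nonpositive at its vertices.

Take $a\in\mathcal A$ with $a_1\ge\ln3$, and put $y_k=e^{a_k/\alpha}$ and $N_k=\lceil y_k/2\rceil$. Since $y_k\ge3$, we have $N_k+1\le y_k\le2N_k$. Divide $[0,1]$ into $N_k$ equal intervals, let $G_k$ be the set of their midpoints, and let $\pi_kt$ be a point of $G_k$ nearest to $t$. Then $|t-\pi_kt|^\alpha\le e^{-a_k}$, and by continuity of the paths
\begin{equation}\label{chain}
\osc_{[0,1]}Z\le\osc_{G_1}Z+\sum_{k\ge1}\Bigl(\max_{t\in G_{k+1}}(Z_t-Z_{\pi_kt})+\max_{t\in G_{k+1}}(Z_{\pi_kt}-Z_t)\Bigr).
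\end{equation}
By \eqref{basic}, the right side has norm at most $J(a)/\sqrt{\alpha\ln2}$. This proves \eqref{max}. Applying it to the tails of the series, we see that the decreasing sequence $\sup_{i,j\ge n}|S_j-S_i|$ tends to zero in norm, hence almost surely.

\emph{Step 3: the lower bound.}
Let $V(z)$ be the infimum of $\sum_ke^{-a_k}\sqrt{a_{k+1}}$ over $a\in\mathcal A$ with $a_1=z$. Clearly $V(z)\to0$ as $z\to\infty$. For $z\le w$ we have
$$
V(w)\le V(z)\le e^{-z}\sqrt w+V(w).
$$
For the first inequality, replace all the terms not exceeding $w$ by the single term $w$. For the second, put $z$ in front of a sequence starting at $w$. Since also $\kappa\le\sqrt{2z}+2V(z)$, the function $H=(\kappa/2-V)_+$ satisfies
\begin{equation}\label{H}
H(z)\le\sqrt{z/2},\qquad0\le H(w)-H(z)\le e^{-z}\sqrt w,\qquad H(\infty)=\kappa/2.
\end{equation}

Fix $\epsilon>0$, $0<\gamma<1$ and an integer $N\ge2$ such that $B^\gamma<N$, where $B=2N$. Let $E\subset[0,1]$ consist of the numbers $\sum_{i=1}^n2\omega_iB^{-i}$ with digits $\omega_i\in\{0,\dots,N-1\}$. If $q(s,t)$ is the number of common initial digits of $s$ and $t$, then $|s-t|\ge B^{-q(s,t)-1}$ for $s\ne t$. Let $\xi$ and $\xi'$ be independent and uniform among the points with first digit $0$ and $1$ respectively. Put
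$$
A_t=\bigl(\alpha q(t,\xi)\ln B-\epsilon\bigr)_+,\quad
A'_t=\bigl(\alpha q(t,\xi')\ln B-\epsilon\bigr)_+,\quad
Y_t=H(A_t)-H(A'_t).
$$
Given $s\ne t$, write $A=\max(A_s,A_t)$ and $A'=\max(A'_s,A'_t)$. We claim that
$$
|Y_t-Y_s|\le e^\epsilon B^{-\alpha q(s,t)}\sqrt{A+A'}.
$$
If $q(s,t)=0$, the left side is at most $\sqrt{A/2}+\sqrt{A'/2}\le\sqrt{A+A'}$. If $q(s,t)\ge1$, one of $A,A'$ is zero, say $A'$, and we may suppose $A_s<A_t$. Then $q(s,\xi)=q(s,t)$, and the claim follows from the middle inequality in \eqref{H}.

The variables $A$ and $A'$ are independent. For $\alpha$ small enough, whatever $n$,
$$
\E e^{\gamma A/\alpha}\le1+2\sum_{j>\epsilon/(\alpha\ln B)}B^{\gamma j}N^{1-j}\le\sqrt{3/2},
$$
and likewise for $A'$. Hence $Z=\sigma\sqrt{\gamma/\alpha}\,e^{-\epsilon}B^{-\alpha}Y$ satisfies
\begin{equation}\label{half}
\E\varphi\bigl((Z_t-Z_s)/|t-s|^\alpha\bigr)\le1/2,\qquad s\ne t.
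\end{equation}
Its successive increments along $E$ form a finite series with $\uu\le1$, and surely
$$
S^*\ge|Z_\xi-Z_{\xi'}|=2\sqrt{\gamma/\alpha}\,e^{-\epsilon}B^{-\alpha}H\bigl((\alpha n\ln B-\epsilon)_+\bigr).
$$
Since $\|1\|_\varphi=1/\sqrt{\ln2}$, letting $n\to\infty$ gives $\sqrt\alpha\,K(\alpha)\ge\sqrt\gamma\,e^{-\epsilon}B^{-\alpha}K$. Now let $\alpha\to0$, and then $\epsilon\to0$ and $\gamma\to1$.
\end{proof}

\begin{remarks}
(1) The constant of \cite{bm} satisfies
$$
8C(\alpha)=\frac{2^{2\alpha+5}}{\sqrt\alpha}\int_{\sqrt{\alpha\ln3}}^\infty x^2e^{-x^2}dx\ge8\Bigl(\frac43\Bigr)^\alpha\sqrt{\frac\pi\alpha}.
$$
There the weights are positive and the index $i=0$ is left out of $S^*$. This does not change $K(\alpha)$: insert a null first term and increase the weights slightly. The order $\alpha^{-1/2}$ is already known for Gaussian processes \cite{bmnz}.

(2) For $\alpha\ge1$ we have $\|S^*\|_\varphi\le\sum u_k^\alpha\le\uu^\alpha$, and a single term shows that $K(\alpha)=1$.

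(3) By Theorem \ref{norm}, $Z$ is almost surely continuous on $T$. Applying \eqref{max} to a block of terms, we get for every interval $I$
\begin{equation}\label{local}
\|\osc_{T\cap I}Z\|_\varphi\le K\alpha^{-1/2}|I|^\alpha.
\end{equation}
\end{remarks}

\section{A weighted capacity}

From now on $0<\alpha<1$, and $C$ denotes constants depending only on $\alpha$. In this section $E$ is a compact subset of $[0,1]$ containing $0$, $\lambda\ge1$ and $\ell=\lambda^{-1/\alpha}$. Measures are finite and positive, and we write
$$
U_p\mu(s)=\int e^{-p|s-t|^\alpha}\mu(dt).
$$

\begin{Definition}
A measure $\mu$ on $E$ is \emph{admissible} if $U_\lambda\mu(s)\le e^{-\alpha\lambda s}$ for all $s\in E$. The capacity $W(E,\lambda)$ is the supremum of $\mu(E)$ over admissible measures.
\end{Definition}

Without the weight $e^{-\alpha\lambda s}$, capacities with such kernels appear in the theory of magnitude and maximum diversity of metric spaces, see \cite{mec}.

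\begin{Lemma}\label{stab}
Let $\lambda\le p\le2\lambda$, and let $\mu$ be a measure on $E$ with $U_p\mu(s)\le e^{-\alpha\lambda s}$ on $E$. Then this inequality holds on all of $[0,1]$. Moreover, for $s\in[0,1]$:
\begin{enumerate}
\item $\mu(I)\le e^2e^{-\alpha\lambda s}$ for every interval $I\ni s$ of length at most $\ell$;
\item $U_{p'}\mu(s)\le\bigl(1+C\frac{p-p'}\lambda\bigr)e^{-\alpha\lambda s}$ whenever $\frac{1+\alpha}2\lambda\le p'\le p$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $t\in E$, the function $s\mapsto\alpha\lambda s-p|s-t|^\alpha$ is convex on the closure of each gap of $E$, and nonincreasing on $[\max E,1]$. The same is then true of $e^{\alpha\lambda s}U_p\mu(s)$, which proves the first assertion. Item (1) follows, because $e^{-p|s-t|^\alpha}\ge e^{-2}$ for $t\in I$.

If $j\ell\le1$, then $\lambda j\ell\le\lambda(j\ell)^\alpha=j^\alpha$. So by (1) the set $\{t:\ j\ell\le|s-t|<(j+1)\ell\}$ has measure at most $2e^2e^{-\alpha\lambda s+\alpha j^\alpha}$. Using $e^{-p'z}-e^{-pz}\le(p-p')ze^{-p'z}$, we obtain
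$$
U_{p'}\mu(s)-U_p\mu(s)\le2e^2\,\frac{p-p'}\lambda\,e^{-\alpha\lambda s}\sum_{j\ge0}(j+1)^\alpha e^{-(1-\alpha)j^\alpha/2},
$$
which gives (2).
\end{proof}

In particular $W(E,\lambda)$ increases with $E$, and $\delta_0$ is always admissible. Covering by intervals of length $\ell$, we also get, for admissible $\mu$ and $0\le\eta\le1$,
\begin{equation}\label{crude}
1\le W(E,\lambda)\le C\lambda^{1/\alpha},\qquad
\mu([\eta,1])\le C\lambda^{1/\alpha}e^{-\alpha\lambda\eta}.
\end{equation}

\begin{Lemma}\label{dual}
For $\lambda\le p\le2\lambda$ there is a measure $\nu$ on $E$ such that
$$
U_p\nu\ge1\ \text{ on }E\qquad\text{and}\qquad
\int e^{-\alpha\lambda s}\nu(ds)\le\Bigl(1+C\frac{p-\lambda}\lambda\Bigr)W(E,\lambda).
$$
\end{Lemma}

\begin{proof}
We use the minimax theorem for continuous games \cite{gli}: if $k$ is continuous on $E\times E$, there are a number $v$ and probability measures $m,\rho$ on $E$ such that $\int k(s,t)m(dt)\le v$ for all $s$ and $\int k(s,t)\rho(ds)\ge v$ for all $t$. Take $k(s,t)=e^{\alpha\lambda s-p|s-t|^\alpha}$, so that $v>0$. The measure $\nu(ds)=v^{-1}e^{\alpha\lambda s}\rho(ds)$ satisfies $U_p\nu\ge1$ on $E$ and $\int e^{-\alpha\lambda s}\nu(ds)=1/v$. Lemma \ref{stab}(2), applied to $m/v$ with $p'=\lambda$, gives the required bound on $1/v$.
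\end{proof}

\begin{Proposition}\label{size}
Let $I_j=[j\ell,(j+1)\ell)$ for $j\ge0$.
\begin{enumerate}
\item Up to factors depending only on $\alpha$,
$W(E,\lambda)\asymp\sum_{j:\,E\cap I_j\ne\emptyset}e^{-\alpha\lambda j\ell}$.
\item If $0$ is isolated in $E$, then $W(E,\lambda)\to1$ as $\lambda\to\infty$.
\item $W([0,1],\lambda)\sim\lambda^{1/\alpha-1}/(2\Gamma(1/\alpha))$ as $\lambda\to\infty$.
\end{enumerate}
\end{Proposition}

\begin{proof}
1. The upper bound comes from Lemma \ref{stab}(1). For the lower bound, pick a point $s_j$ in each nonempty $E\cap I_j$ and let $\mu=\sum_je^{-\alpha\lambda s_j}\delta_{s_j}$. Then
$$
U_\lambda\mu(s)\le e^{-\alpha\lambda s}\sum_je^{-(1-\alpha)\lambda|s-s_j|^\alpha}\le Ce^{-\alpha\lambda s},
$$
so $\mu/C$ is admissible. It remains to note that $\lambda(s_j-j\ell)\le\lambda\ell\le1$.

2. An admissible measure has $\mu(\{0\})\le1$. Now use \eqref{crude}.

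3. Observe that $\lambda\ell\to0$, and put $D=\int_{\mathbb R}e^{-|z|^\alpha}dz=2\Gamma(1/\alpha)/\alpha$. Let $\mu$ be admissible and fix $L\ge1$. Integrating its defining inequality over $s\in[0,1]$ gives
$$
\mu([L\ell,1-L\ell])\;\ell\int_{-L}^Le^{-|z|^\alpha}dz\le\frac1{\alpha\lambda}.
$$
The rest of $[0,1]$ has mass at most $CL$. Letting $\lambda\to\infty$ and then $L\to\infty$, we get $\limsup\alpha\lambda\ell\,W([0,1],\lambda)\le1/D$. Conversely, the measure $\mu(dt)=e^{-\alpha\lambda t}dt$ on $[0,1]$ has mass $(1+o(1))/(\alpha\lambda)$, and
$$
U_\lambda\mu(s)\le e^{-\alpha\lambda s}\,\ell\int_{|z|\le1/\ell}e^{-|z|^\alpha+\alpha\lambda\ell|z|}dz.
$$
The integrand is at most $e^{-(1-\alpha)|z|^\alpha}$, so the integral tends to $D$. This gives the matching lower bound.
\end{proof}

\section{Exact tails of the maximal functions}

We can now state the main result. Its proof uses three classical ideas: localization near the pair of largest variance, as in the Gaussian theory \cite{pit}; integration of a function of the increments, as in \cite{grr}; and the duality between such integrals and extremal processes, as in \cite{tal,bed}. The point is that, with the capacity $W$, the upper and lower bounds agree to first order.

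\begin{Theorem}\label{main}
Let $0<\alpha<1$. As $x\to\infty$, uniformly over all weights with $0<\uu<\infty$,
\begin{align}
\sup_{\mathcal X\in\mathcal C(\tilde u,\alpha)}P(S^*\ge x\uu^\alpha)&=(1+o(1))\,W(T,2x^2)\,W(T',2x^2)\,e^{-x^2},\label{tailS}\\
\sup_{\mathcal X\in\mathcal C(\tilde u,\alpha)}P(M^*\ge x\uu^\alpha)&=(1+o(1))\,W(T',2x^2)\,e^{-x^2}.\label{tailM}
\end{align}
\end{Theorem}

\begin{proof}
We may assume $\uu=1$. Set
$$
\lambda=2x^2,\qquad\eta=x^{-5/4},\qquad E_0=T\cap[0,\eta],\qquad E_1=T'\cap[0,\eta],
$$
and $W_0=W(T,\lambda)$, $W_1=W(T',\lambda)$. All error terms below are independent of $\tilde u$ and $\mathcal X$.

\emph{Step 1: a modulus of continuity.}
Let $y=x+x^{-1/2}$, and let $G$ be the event that $Z$ is continuous and
\begin{equation}\label{mod}
|Z_t-Z_s|\le y|t-s|^\alpha+x^{-2}\qquad\text{for all }s,t\in T.
\end{equation}
Divide $[0,1]$ into $N=\lceil x^{4/\alpha}\rceil$ equal intervals, and mark a point of $T$ in each interval meeting $T$. By \eqref{basic} and \eqref{local}, outside an event of probability $(N^2+2N)e^{-y^2}$, all marked pairs satisfy $|Z_t-Z_s|\le y|t-s|^\alpha$ and the oscillation on each interval is at most $CyN^{-\alpha}$. In that case $|Z_t-Z_s|\le y|t-s|^\alpha+Cyx^{-4}$ on $T$, which implies \eqref{mod} for large $x$. As $y^2\ge x^2+2\sqrt x$, we conclude that $P(G^c)=o(e^{-x^2})$.

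\emph{Step 2: the upper bound.}
On $A=G\cap\{S^*\ge x\}$ there are $a\in T$ and $b\in T'$ with $a<1-b$ and $|Z_{1-b}-Z_a|\ge x$. By \eqref{mod},
$$
(1-a-b)^\alpha\ge(x-x^{-2})/y=1-O(x^{-3/2}),
$$
so $a\in E_0$ and $b\in E_1$ for large $x$. Put $p=2xy=\lambda(1+x^{-3/2})$. Using \eqref{mod} again, we have on $A$, for all $s\in E_0$ and $t\in E_1$,
$$
2x|Z_{1-t}-Z_s|\ge2x^2-4/x-p|s-a|^\alpha-p|t-b|^\alpha.
$$
Let $\nu_0,\nu_1$ be the measures given by Lemma \ref{dual} for $E_0,E_1$. They are deterministic, and $U_p\nu_0(a)\ge1$, $U_p\nu_1(b)\ge1$. Therefore
\begin{equation}\label{grr}
\iint e^{2x|Z_{1-t}-Z_s|}\,\nu_0(ds)\,\nu_1(dt)\ge e^{2x^2-4/x}\qquad\text{on }A.
\end{equation}
On the other hand, $2x|z|\le z^2/d^2+x^2d^2$ with $d=(1-s-t)^\alpha$, so \eqref{incZ} yields
\begin{equation}\label{lap}
\E\bigl[e^{2x|Z_{1-t}-Z_s|}\mathbf 1_A\bigr]\le(1+P(A))\exp\bigl\{x^2(1-s-t)^{2\alpha}\bigr\}.
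\end{equation}
The last exponent equals $x^2-\alpha\lambda(s+t)+o(1)$, because $x^2\eta^2\to0$. Integrate \eqref{grr} over $A$, and use \eqref{lap}, Lemma \ref{dual} and the monotonicity of $W$. This gives
$$
P(A)\le(1+o(1))(1+P(A))\,W_0W_1e^{-x^2}.
$$
By \eqref{crude}, the right side is $o(1)$, so $1+P(A)=1+o(1)$. Since $W_0W_1\ge1$, adding $P(G^c)$ proves the upper bound in \eqref{tailS}. For \eqref{tailM}, take $a=0$ and $\nu_0=\delta_0$ in the same argument.

\emph{Step 3: extremal paths.}
Fix $0<\epsilon\le(1-\alpha)/4$ and let $c=1-\epsilon$. By Taylor's formula there is an absolute constant $C_0$ such that
\begin{equation}\label{taylor}
\frac{(1-cw)^2}{(1-v)^{2\alpha}}\le1-2cw+2\alpha v+C_0(w^2+v^2),\qquad0\le v,w\le\tfrac12.
\end{equation}
As $\alpha<1$, we can choose $\delta>0$ with
$$
\delta^\alpha\le1/4,\qquad3C_0\delta^\alpha\le\epsilon,\qquad c(\delta/2)^\alpha>2\delta.
$$
Let $x$ be so large that $\eta\le\delta/2$. For $a,b\in[0,\eta]$ define $f=f_{a,b}$ by
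$$
f(s)=c|s-a|^\alpha,\qquad f(1-s)=1-c|s-b|^\alpha\qquad(0\le s\le\delta),
$$
and let $f$ be affine on $[\delta,1-\delta]$. Thus $f(a)=0$ and $f(1-b)=1$. For $s<t$ put $R(s,t)=|f(t)-f(s)|/(t-s)^\alpha$. We claim that, unless $s\le\delta$ and $t\ge1-\delta$,
\begin{equation}\label{far}
R(s,t)\le c_1:=\max\Bigl\{c,\ \frac{1-c(\delta/2)^\alpha}{1-2\delta}\Bigr\}<1.
\end{equation}
Indeed, $R\le c$ when both points lie in the same end interval. For $s\le\delta$ we have $0\le f(1-\delta)-f(s)\le1-c(\delta/2)^\alpha$, whence $R(s,1-\delta)\le c_1$. The function $t\mapsto|f(t)-f(s)|-c_1(t-s)^\alpha$ is then convex on $[\delta,1-\delta]$ and nonpositive at both ends. This settles the case $s\le\delta\le t\le1-\delta$, and the case $\delta\le s\le1-\delta\le t$ is symmetric. Finally, $R(s,t)\le R(\delta,1-\delta)$ when both points lie in the middle interval.

The remaining pairs are $(s,1-t)$ with $s,t\in[0,\delta]$. Put
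$$
w=|s-a|^\alpha+|t-b|^\alpha\le2\delta^\alpha,\qquad v=s+t\le w+2\eta.
$$
Then $R(s,1-t)^2$ is the left side of \eqref{taylor}, and
$$
C_0(w^2+v^2)\le3C_0w^2+8C_0\eta^2\le2\epsilon w+8C_0\eta^2.
$$
With $p'=(1-2\epsilon)\lambda$ we obtain
\begin{equation}\label{near}
x^2R(s,1-t)^2\le x^2-p'|s-a|^\alpha-p'|t-b|^\alpha+\alpha\lambda(s+t)+o(1).
\end{equation}

\emph{Step 4: the lower bound.}
Take admissible measures for $T$ and $T'$ with masses at least $W_0-1/x$ and $W_1-1/x$, and let $\mu_0,\mu_1$ be their restrictions to $E_0,E_1$. By \eqref{crude}, $\mu_i(E_i)=(1+o(1))W_i$. For large $x$ and all $s<t$,
$$
\iint e^{x^2R(s,t)^2}\mu_0(da)\,\mu_1(db)\le(1+C\epsilon)e^{x^2}.
$$
For the pairs in \eqref{near} this follows from Lemma \ref{stab}(2) with $p=\lambda$. For the others, \eqref{far} and \eqref{crude} bound the integral by $W_0W_1e^{c_1^2x^2}=o(e^{x^2})$.

The measure $m=(1+C\epsilon)^{-1}e^{-x^2}\mu_0\otimes\mu_1$ has mass $o(1)$. We may thus construct an event $A$ and a random pair $(a,b)$ with $P(A\cap\{(a,b)\in\cdot\})=m$. Put
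$$
Z_t=\sigma x\bigl(f_{a,b}(t)-f_{a,b}(0)\bigr)\mathbf 1_A.
$$
By construction,
\begin{equation}\label{one}
\E\Bigl[\exp\Bigl\{\frac{(Z_t-Z_s)^2}{|t-s|^{2\alpha}}\Bigr\}\mathbf 1_A\Bigr]\le1,\qquad s\ne t,
\end{equation}
so \eqref{incZ} holds. The paths are continuous and $a,1-b\in T$. Hence the associated series has $S^*\ge x$ on $A$, while
$$
P(A)=(1+o(1))(1+C\epsilon)^{-1}W_0W_1e^{-x^2}.
$$
Since $\epsilon$ is arbitrary, \eqref{tailS} is proved. For \eqref{tailM}, take $\mu_0=\delta_0$; then $|Z_{1-b}|=x$ on $A$.
\end{proof}

\begin{Corollary}\label{worst}
Let $0<\alpha<1$ and $\Lambda(x)=(2x^2)^{1/\alpha-1}/(2\Gamma(1/\alpha))$. With suprema over all $\tilde u$ and all $\mathcal X\in\mathcal C(\tilde u,\alpha)$, we have as $x\to\infty$
$$
\sup P(S^*\ge x\uu^\alpha)\sim\Lambda(x)^2e^{-x^2},\qquad
\sup P(M^*\ge x\uu^\alpha)\sim\Lambda(x)\,e^{-x^2}.
$$
In particular, for all $x\ge1$ these suprema are at most $Cx^{4/\alpha-4}e^{-x^2}$ and $Cx^{2/\alpha-2}e^{-x^2}$ respectively.
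\end{Corollary}

\begin{proof}
Let $E$ be $T$ or $T'$, and let $h=\max_ku_k/\uu$. Moving the mass of an admissible measure on $[0,1]$ to the nearest points of $E$ multiplies $U_\lambda\mu$ by at most $e^{\lambda h^\alpha}$. Hence
$$
e^{-\lambda h^\alpha}W([0,1],\lambda)\le W(E,\lambda)\le W([0,1],\lambda).
$$
As $h$ can be arbitrarily small, the result follows from Theorem \ref{main} and Proposition \ref{size}(3).
\end{proof}

For $\alpha=1/2$ the two equivalents are simply $x^4e^{-x^2}$ and $x^2e^{-x^2}$. Fixed weights may give a smaller factor.

\begin{example}
For fixed $\tilde u$ the point $0$ is isolated in $T$, so both suprema in Theorem \ref{main} are equivalent to $W(T',2x^2)e^{-x^2}$. Let $u_k=k^{-\beta}$ with $\beta>1$, and put $n_0=\ell^{-1/\beta}$. The set $T'$ meets $O(n_0)$ of the intervals $I_j$, and it meets all those with $j\le cn_0$, for some $c=c(\beta)>0$. Proposition \ref{size}(1) gives $W(T',\lambda)\asymp\min\{n_0,1/(\lambda\ell)\}$. The largest tail is therefore of order
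$$
x^{2\min\{1/(\alpha\beta),\ 1/\alpha-1\}}\,e^{-x^2},
$$
with a transition at $\beta=1/(1-\alpha)$. For $u_k=2^{-k}$ the same proposition gives the order $(\ln x)e^{-x^2}$.
\end{example}

\section{The rate of almost sure convergence}

In this section the weights are positive, and $r_n=\sum_{k>n}u_k$. Corollary \ref{worst} leads to a test of Kolmogorov--Erd\H{o}s type \cite{erd} for the remainder of the series.

\begin{Theorem}\label{test}
Let $0<\alpha<1$ and let $g:[0,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item $\displaystyle\int_0^\infty g(v)^{2/\alpha}e^{-g(v)^2}\,dv<\infty$.
\item For every positive summable $\tilde u$ and every $\mathcal X\in\mathcal C(\tilde u,\alpha)$, almost surely
\begin{equation}\label{rate}
|S_\infty-S_n|<r_n^\alpha\,g\bigl(\ln(1/r_n)\bigr)\qquad\text{for all large }n.
\end{equation}
\end{enumerate}
If the integral diverges, there is such a series for which \eqref{rate} fails almost surely.
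\end{Theorem}

\begin{proof}
The integral and the series $\sum_kg(k)^{2/\alpha}e^{-g(k)^2}$ converge together. Indeed, both diverge if $g$ is bounded, and otherwise the integrand is eventually nonincreasing.

Assume (1). Apply the bound on $M^*$ in Corollary \ref{worst} to finite blocks read backwards, and let their right end tend to infinity. By Fatou's lemma,
$$
P\Bigl(\sup_{n:\,r_n\le r}|S_\infty-S_n|>zr^\alpha\Bigr)\le Cz^{2/\alpha-2}e^{-z^2},\qquad r>0,\ z\ge1.
$$
Let $k$ be so large that $x=g(k)\ge2$. Split $[k,k+1)$ into $L=\lceil x^2\rceil$ intervals $[v,v+1/L)$. If the inequality in \eqref{rate} fails for some $n$ with $\ln(1/r_n)\in[v,v+1/L)$, then the event above occurs with $r=e^{-v}$ and $z=xe^{-1/L}$. Since $z^2\ge x^2-2$, a failure with $\ln(1/r_n)\in[k,k+1)$ has probability at most $Cx^{2/\alpha}e^{-x^2}$. The Borel--Cantelli lemma gives (2).

Now assume that the integral diverges. For $k\ge0$ put
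$$
x_k=g(k+1),\qquad N_k=\lceil x_k^{2/\alpha}\rceil,\qquad\Theta_k=\{e^{-k-j/N_k}:\ 0\le j<N_k\}.
$$
Enumerate $\bigcup_k\Theta_k$ as $1=r_0>r_1>\cdots$, and let $u_n=r_{n-1}-r_n$. For $\theta>0$ and $t\ge0$ define
$$
d_\theta(t)=\min\{|t-\theta|,\theta\},\qquad F_\theta(t)=\theta^\alpha-d_\theta(t)^\alpha.
$$
Fix $0\le s<t$. We first estimate $R_\theta=|F_\theta(t)-F_\theta(s)|/(t-s)^\alpha$.

Let $w=\min\{d_\theta(s),d_\theta(t)\}$ and $h=|d_\theta(t)-d_\theta(s)|$, so that $h\le\min\{t-s,\theta\}$. If $h=0$, then $R_\theta=0$. Otherwise $R_\theta\le\psi(w/h)$, where $\psi(z)=(1+z)^\alpha-z^\alpha$. This function is decreasing, $\psi(z)\le z^{\alpha-1}$ for $z>0$, and $\psi(z)\le1-(1-\alpha)z^\alpha$ on $[0,1]$. In all cases, then,
$$
1-R_\theta\ge(1-\alpha)\min\bigl\{1,\ e^k|s-\theta|,\ e^k|t-\theta|\bigr\}^\alpha,\qquad\theta\in\Theta_k.
$$
The points $e^k\theta$, $\theta\in\Theta_k$, are $1/(eN_k)$-separated, and $N_k\le2x_k^{2/\alpha}$. Hence
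\begin{equation}\label{block}
\sum_{\theta\in\Theta_k}e^{-x_k^2(1-R_\theta)}\le N_ke^{-(1-\alpha)x_k^2}+4\sum_{j\ge0}e^{-(1-\alpha)(j/(2e))^\alpha}\le C.
\end{equation}
If $\theta\ge2t$, then $w/h\ge\theta/(2t)$, so $R_\theta\le(2t/\theta)^{1-\alpha}$. If $\theta\le t/4$, then $F_\theta$ vanishes on $[t/2,\infty)$, so $R_\theta\le(2\theta/t)^\alpha$. As $R_\theta\le1$ always, it follows that $\sum_k\max_{\theta\in\Theta_k}R_\theta\le C$. By convexity of the exponential, $\varphi(xR)\le Re^{x^2R}$ for $0\le R\le1$. Together with \eqref{block}, this gives
\begin{equation}\label{total}
\sum_{k\ge0}\sum_{\theta\in\Theta_k}e^{-x_k^2}\varphi(x_kR_\theta)\le C_1,
\end{equation}
where $C_1\ge1$ depends only on $\alpha$.

Take independent Bernoulli variables with $P(\zeta_\theta=1)=e^{-x_k^2}/(2C_1)$ for $\theta\in\Theta_k$, and set
$$
Z_t=\sigma\sup_{k\ge0}\ \max_{\theta\in\Theta_k}\ \zeta_\theta x_kF_\theta(t).
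$$
We have $F_\theta(0)=0$, so $Z_0=0$, and \eqref{total} with $s=0$ shows that each $Z_t$ is almost surely finite. A difference of suprema is at most the supremum of the differences, so \eqref{total} also gives \eqref{half}. Thus $S_n=Z_1-Z_{r_n}$ satisfies \eqref{inc}, and $S_\infty-S_n=Z_{r_n}$. Since $\sum_kN_ke^{-x_k^2}=\infty$, almost surely $\zeta_{r_n}=1$ for infinitely many $n$. For such an $n$, with $r_n\in\Theta_k$, we have $|Z_{r_n}|\ge x_kr_n^\alpha\ge r_n^\alpha g(\ln(1/r_n))$.
\end{proof}

\begin{example}
The bound
$$
|S_\infty-S_n|<r_n^\alpha\bigl(\ln\ln(1/r_n)+\beta\ln\ln\ln(1/r_n)\bigr)^{1/2}
$$
holds eventually, almost surely, for all positive summable weights and all series satisfying \eqref{inc} if and only if $\beta>1+1/\alpha$.
\end{example}

\section{Application to series of subgaussian random variables}

The subgaussian standard $\tau(Y)$ is the least $c\ge0$ such that $\E e^{\theta Y}\le e^{c^2\theta^2/2}$ for all real $\theta$. It is a norm \cite{bk}. Let $\mathcal G(\tilde u,\alpha)$ be the class defined by \eqref{inc} with $\tau$ in place of $\|\cdot\|_\varphi$. These are the $d_{\tilde u,\alpha}$-subgaussian series of \cite{bm}. Passing through the equivalence of the two norms would lose the constants, so we adapt the proofs instead.

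\begin{Theorem}\label{sub}
Let $0<\alpha<1$.
\begin{enumerate}
\item Every $\mathcal X\in\mathcal G(\tilde u,\alpha)$ satisfies $\E S^*\le\kappa\sqrt{2/\alpha}\,\uu^\alpha$, and no smaller absolute constant can replace $\kappa$.
\item As $x\to\infty$, uniformly in $\tilde u$,
$$
\sup_{\mathcal X\in\mathcal G(\tilde u,\alpha)}P(S^*\ge x\uu^\alpha)=(2+o(1))\,W(T,x^2)\,W(T',x^2)\,e^{-x^2/2}.
$$
The same holds for $M^*$, without the factor $W(T,x^2)$.
\item Theorem \ref{test} holds for the classes $\mathcal G(\tilde u,\alpha)$, with the right side of \eqref{rate} multiplied by $\sqrt2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We now normalize by $Z_{t_n}=S_n/(\sqrt2\,\uu^\alpha)$. The hypothesis says that each $Y=(Z_t-Z_s)/|t-s|^\alpha$ satisfies
\begin{equation}\label{mgf}
\E e^{2\theta Y}\le e^{\theta^2},\qquad\theta\in\mathbb R.
\end{equation}
This implies $P(|Y|\ge y)\le2e^{-y^2}$ and, by integration, $\|Y\|_\varphi\le\sqrt3$. So the series converges, \eqref{mgf} extends to the point $1$ by Fatou's lemma, and \eqref{local} holds with an extra factor $\sqrt3$.

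In the other direction, the Cauchy--Schwarz inequality for the exponential series gives
$$
\cosh(2\theta y)-1=2\sinh^2(\theta y)\le2(e^{|\theta y|}-1)^2\le2\varphi(\theta)\varphi(y).
$$
Hence every symmetric process satisfying \eqref{half} satisfies \eqref{mgf}. The examples built in the proofs of Theorems \ref{norm} and \ref{test} are of this kind. They prove the optimality in (1) and the divergence half of (3).

1. The interpolation argument of Theorem \ref{norm} applies to the norm $\tau$. If $Y_1,\dots,Y_N$ satisfy \eqref{mgf}, then $\E\max_iY_i\le\sqrt{\ln N}$ by Jensen's inequality. Taking expectations in \eqref{chain} gives $\E\osc_TZ\le J(a)/\sqrt\alpha$ whenever $a_1\ge\ln3$, and (1) follows.

2. Steps 1 and 2 of the proof of Theorem \ref{main} apply, except that \eqref{lap} now holds with the factor $2$ in place of $1+P(A)$, by \eqref{mgf}. Thus $P(\osc_TZ\ge x)\le(2+o(1))W_0W_1e^{-x^2}$.

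For the lower bound, use the measure $2(1-\epsilon)m$ in Step 4. Each $Y$ is symmetric and vanishes off $A$, and \eqref{one} becomes $\E[e^{Y^2}\mathbf 1_A]\le2(1-\epsilon)$. We must check \eqref{mgf}. Since $\cosh(2\theta y)-1\le\frac12e^{\theta^2+y^2}$, we have
$$
\E e^{2\theta Y}\le1+(1-\epsilon)e^{\theta^2}\le e^{\theta^2}\qquad\text{if }\theta^2\ge\ln(1/\epsilon).
$$
For the other values of $\theta$, $\cosh(2\theta y)-1\le C_\epsilon\theta^2e^{y^2/2}$ with $C_\epsilon$ depending only on $\epsilon$. The Cauchy--Schwarz inequality then gives
$$
\E e^{2\theta Y}\le1+C_\epsilon\theta^2\sqrt{2P(A)}\le e^{\theta^2}
$$
for large $x$, because $P(A)=o(1)$. Replacing $x$ by $x/\sqrt2$ proves (2) for $S^*$. The case of $M^*$ is obtained as before, with $\nu_0=\mu_0=\delta_0$.

3. By (2) and Proposition \ref{size}(3), $P(M^*\ge\sqrt2\,x\uu^\alpha)\le Cx^{2/\alpha-2}e^{-x^2}$ for $x\ge1$. This is the only estimate used in the convergence half of Theorem \ref{test}.
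\end{proof}

We end with weighted series. Recall that a sequence is negatively dependent if, for each finite subfamily, the probability of every upper or lower orthant is at most the product of the marginal probabilities.

\begin{Corollary}\label{nd}
Let $\{\xi_k,\ k\ge1\}$ be negatively dependent subgaussian variables, let $\{b_k,\ k\ge1\}$ be real numbers, and put $S_n=\sum_{k\le n}b_k\xi_k$ and $A_n=(\sum_{k>n}b_k^2\tau^2(\xi_k))^{1/2}$. Suppose that $A_0<\infty$ and that no $b_k\tau(\xi_k)$ is zero. Then $\E S^*\le2\sqrt2\,\kappa A_0$,
$$
P(S^*\ge xA_0)\le\bigl(\tfrac18+o(1)\bigr)x^4e^{-x^2/4}\qquad(x\to\infty),
$$
and almost surely
$$
\limsup_{n\to\infty}\frac{|S_\infty-S_n|}{A_n\sqrt{\ln\ln(1/A_n)}}\le2.
$$
\end{Corollary}

\begin{proof}
Negative dependence gives $\tau^2(S_m-S_n)\le2\sum_{k=n+1}^mb_k^2\tau^2(\xi_k)$, see \cite[Proposition 4.6]{bm}. Apply Theorem \ref{sub} with $\alpha=1/2$ and $u_k=2b_k^2\tau^2(\xi_k)$. For the tail, bound both capacities by that of $[0,1]$. For the last assertion, take $g(v)^2=(1+\epsilon)\ln(e+v)$ and let $\epsilon\to0$.
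\end{proof}

\begin{remarks}
(1) For $\alpha=1/2$, Theorem \ref{sub} and the proof of Corollary \ref{worst} show that the largest value of $P(M^*\ge x\sqrt\uu)$, over all weights and all series in $\mathcal G(\tilde u,1/2)$, is equivalent to $x^2e^{-x^2/2}$. For independent Gaussian terms, L\'evy's inequality gives $O(x^{-1}e^{-x^2/2})$.

(2) Our optimality statements concern the full classes $\mathcal C$ and $\mathcal G$. We do not claim that Corollary \ref{nd} is sharp among negatively dependent sequences. The exact value of $K(\alpha)$ for a fixed $\alpha\in(0,1)$ is not determined here.
\end{remarks}

\end{document}
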